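# Heat and Matérn Kernels on Matchings in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known algorithm for heat and Matérn kernels on matchings of $2n$ points, due to Eremeev, Said and Borovitskiy, costs $e^{\Theta(\sqrt n)}$ operations. We show that these kernels can be evaluated to additive error $\varepsilon$ in $O\big(n+e^{C\sqrt{\log(1/\varepsilon)}}\big)$ operations, precomputation included. The algorithm is deterministic, and its guarantee is uniform over inputs, lengthscales and smoothness parameters. With polynomially more precomputation, the approximation is itself a stationary positive definite kernel. We also reduce the cost of exact evaluation from $O(n^3p(n)^2)$ to $O(n^3p(n))$, where $p(n)$ counts the partitions of $n$. Finally, we prove that the super-polynomial dependence on the number of digits cannot be removed unless the Exponential Time Hypothesis fails.

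## 1 Introduction

A matching divides $2n$ objects into $n$ pairs. Gaussian process regression and kernel tests on such data need a kernel that ignores the names of the objects and assigns high similarity to nearby matchings. Eremeev et al. (2026) constructed heat and Matérn kernels with these properties. Their main algorithmic result evaluates them through zonal polynomials in $O(n^3p(n)^2)$ operations, where $p(n)=e^{\Theta(\sqrt n)}$. They also propose keeping only the low-frequency terms of the kernel. This works well in their experiments, but their cost bound remains super-polynomial, and no accuracy is guaranteed in advance.

In this theoretical paper, we show that super-polynomial cost is needed only when very many digits are requested.

We start in Section 2 with the spectrum. The high frequencies cannot in general be discarded, but on them the spectral weight can be replaced by a short Taylor polynomial. The kernel then becomes a sum of a few zonal spherical functions and a few counts of short walks.

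In Section 3, we compute both parts without listing the partitions of $n$. This gives our main result, Theorem 7: error $\varepsilon$ costs
$$O\big(n+e^{C\sqrt{\log(1/\varepsilon)}}\big)$$
operations. The cost is linear in the size of the input whenever $\varepsilon\ge \exp(-C^{-2}\log^2 n)$, which covers every inverse polynomial accuracy. For exact evaluation, we save a factor of $p(n)$.

In Section 4, we encode bin packing in the digits of the kernel. Under standard assumptions, this rules out any algorithm polynomial in both $n$ and $\log(1/\varepsilon)$. Finally, in Section 5, we compare the methods and locate a sharp lengthscale threshold below which low-frequency truncation fails.

### 1.1 Background

Let $\mathcal X_n$ be the set of matchings of $2n$ points, so that $|\mathcal X_n|=(2n-1)!!$. The union of $x,y\in\mathcal X_n$ consists of cycles of lengths $2\mu_1,2\mu_2,\dots$, and the partition $d(x,y)=\mu\vdash n$ is their *generalized distance*. The entries of a relabeling-invariant matrix $B$ depend only on $d(x,y)$, and we denote them by $B(\mu)$. We write $\ell(\mu)$ for the number of parts, $\mu'$ for the conjugate, and $\le$ for the dominance order.

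A *flip* picks two pairs of a matching and re-pairs their four points in one of the two other ways. The resulting *flip graph* has degree $N=n(n-1)$. Let $A$ be its adjacency matrix. If two pairs of $y$ lie on different cycles of $x\cup y$, both flips merge these cycles. If they lie on the same cycle, one flip splits it and the other preserves its length. Hence the graph distance is $\|\mu\|=n-\ell(\mu)$, and
$$(AB)(\mu)=\sum_{a<b}2\mu_a\mu_b\,B(\mu^{a+b})+\sum_a\frac{\mu_a}{2}\sum_{i=1}^{\mu_a-1}B(\mu^{a,i})+\sum_a\binom{\mu_a}{2}B(\mu).\tag{1}$$
Here $\mu^{a+b}$ merges the parts $\mu_a,\mu_b$, and $\mu^{a,i}$ splits $\mu_a$ into $i$ and $\mu_a-i$. This is the chain on partitions studied by Diaconis and Holmes (2002).

We use the following classical facts (Macdonald, 1995, VII.2). For $\rho\vdash n$, let $\phi_\rho$ be the zonal spherical function, so that $|\phi_\rho|\le\phi_\rho(1^n)=1$. Let $d_{2\rho}$ be the number of standard tableaux of shape $2\rho$, and put $\pi_\rho=d_{2\rho}/|\mathcal X_n|$. The matrices $\pi_\rho\phi_\rho$ are mutually orthogonal projectors that sum to the identity. Define
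$$c(i,j)=2(j-1)-(i-1),\qquad c_\rho=\sum_{(i,j)\in\rho}c(i,j)\in\mathbb Z\cap[-N/2,N].$$
On the range of the $\rho$-th projector,
$$\text{the matrix }B_z(\mu)=z^{\|\mu\|}\text{ acts as }\prod_{\square\in\rho}(1+z\,c(\square)).\tag{2}$$
In particular, $A$ acts there as $c_\rho$. The power sums $p_\mu$ and the zonal polynomials $Z_\rho$ are related by
$$Z_\rho=\sum_{\mu\vdash n}a_\mu\phi_\rho(\mu)\,p_\mu,\qquad p_\mu=\sum_{\rho\vdash n}\pi_\rho\phi_\rho(\mu)\,Z_\rho.\tag{3}$$
Here $a_\mu=2^{|\mu|-\ell(\mu)}|\mu|!/z_\mu$ counts the matchings at generalized distance $\mu$ from a given one, and $z_\mu$ is the centralizer order of a permutation of cycle type $\mu$.

The Laplacian used by Eremeev et al. (2026) acts on matchings as $2(N-A)$. Their kernel with smoothness $\nu\in(0,\infty]$ and lengthscale $\kappa>0$ is therefore
$$k_{\nu,\kappa}(\mu)=\frac{u(\mu)}{u(1^n)},\qquad u=F(A)=\sum_{\rho\vdash n}\pi_\rho F(c_\rho)\phi_\rho,\qquad F(c)=G\big(\kappa^2(N-c)\big),\tag{4}$$
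where $G(z)=e^{-z}$ for the heat kernel ($\nu=\infty$) and $G(z)=(1+z/\nu)^{-\nu}$ otherwise. Their dimension-corrected kernels are the same family with different parameters.

An *operation* is an arithmetic operation, a comparison, a memory access, or an evaluation of $\exp$ or $\log$. Implied constants are absolute unless stated otherwise, and "large $n$" means that $n$ exceeds an absolute constant $n_0$.

## 2 Approximating Heat and Matérn Kernels

Every $F$ in (4) is a mixture of exponentials:
$$F(c)=\int_0^\infty e^{tc}\,\zeta(dt),\qquad c\le N,\tag{5}$$
where $\zeta$ is a positive multiple of a point mass or of a gamma distribution. It thus suffices to approximate $e^{tA}$, uniformly in $t$, relative to its diagonal entry
$$\Theta_n(t)=\sum_{\rho\vdash n}\pi_\rho e^{tc_\rho}.$$

### 2.1 The Critical Time

The walk of length zero gives $\Theta_n(t)\ge1$, and the term $\rho=(n)$ gives $\Theta_n(t)\ge e^{tN}/|\mathcal X_n|$. These bounds cross at $t_*=N^{-1}\log|\mathcal X_n|$. Since $(2n/e)^n\le|\mathcal X_n|\le n^n$, we have
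$$\Theta_n(t)\ge\max\big(1,e^{(t-t_*)N}\big),\qquad \frac{\log(2n/e)}{n}\le t_*\le\frac{\log n}{n-1}.\tag{6}$$
This will reduce all times to $t_*$, where we need two estimates. The first is a Gaussian bound for diagrams with short rows or short columns.

**Lemma 1.** *For $a\in\mathbb R$, let $\mathcal B_a$ consist of those $\rho\vdash n$ with $a\,c(\square)\le1$ for all $\square\in\rho$. Then $\sum_{\rho\in\mathcal B_a}\pi_\rho e^{ac_\rho}\le e^{Na^2}$.*

*Proof.* See Appendix A.1. ∎

The second shows that the remaining diagrams matter only when they are almost a single row. Put $W=n/(8\log n)$.

**Lemma 2.** *For large $n$, we have $\Theta_n(t_*)\le e^{2\log^2n}$ and $\sum_{\rho_1>W}\pi_\rho e^{t_*c_\rho}=O(1)$. Moreover, for every integer $h\ge30$,*
$$\sum_{W<\rho_1<n-h}\pi_\rho e^{t_*c_\rho}+\sum_{\ell(\rho)>W}\pi_\rho e^{-t_*c_\rho}\le e^{-h}+e^{-n/40}.$$

*Proof.* See Appendix A.1. We remove the first row, following Diaconis and Shahshahani (1981). ∎

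Related estimates for continuous-time random transpositions were obtained by Saloff-Coste and Zúñiga (2008), who also had to control the bulk of the spectrum.

### 2.2 Corrected Truncation

Let $\mathcal R_h=\{\rho\vdash n:\rho_1\ge n-h\}$. Let $T(c)=\sum_{j\le r}f_jc^j$, with $f_j=F^{(j)}(0)/j!$, be the Taylor polynomial of $F$ of degree $r$. We keep the weight $F(c_\rho)$ on $\mathcal R_h$ and use $T(c_\rho)$ elsewhere. This gives
$$\tilde u(\mu)=\sum_{j=0}^rf_j\,A^j(\mu)+\sum_{\rho\in\mathcal R_h}\pi_\rho\big(F(c_\rho)-T(c_\rho)\big)\phi_\rho(\mu).\tag{7}$$

**Proposition 3.** *Let $n$ be large, $h\ge30$ and $r\le n$. For every $F$ of the form (5),*
$$\max_\mu|u(\mu)-\tilde u(\mu)|\le\sum_{\rho\notin\mathcal R_h}\pi_\rho|F(c_\rho)-T(c_\rho)|\le\big(2^{-r}e^{5\log^2n}+e^{-h}+e^{-n/40}\big)\,u(1^n).$$
*If $r$ is even, then $\tilde u$ is a stationary positive definite kernel.*

*Proof.* See Appendix A.2. ∎

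The middle expression is the trace norm of $u-\tilde u$ divided by $|\mathcal X_n|$. The proposition thus also bounds the relative error in trace norm.

## 3 Computation

We first review earlier methods and improve exact evaluation. We then turn (7) into a linear-time algorithm.

### 3.1 Existing Algorithms

Eremeev et al. (2026) expand $Z_\rho$ in monomials by the recurrence of James (1968), and then change basis to obtain $\phi_\rho$. For a set $\mathcal R$ of partitions, this takes $O(n^3p(n)^2)$ operations of precomputation and $O(|\mathcal R|\,n^3p(n))$ per query. Srinivasan (2020) gave inductive algorithms for the same functions, which also work with vectors of length $p(n)$.

Polynomial approximation of functions of a graph Laplacian is standard (Hammond et al., 2011). By itself it does not give our bound. A polynomial of degree $r$ in $A$ vanishes beyond distance $r$, whereas for large $\kappa$ the kernel is close to one even at distance $n-1$.

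### 3.2 Exact Evaluation

Although $A$ has $p(n)$ projectors in (4), it has only $O(n^2)$ distinct eigenvalues. Hence $F(A)$ is a polynomial of degree $O(n^2)$ in $A$, and the sparse rule (1) evaluates it.

**Proposition 4.** *All $p(n)$ values of $k_{\nu,\kappa}$ can be computed exactly in a total of $O(n^3p(n))$ operations.*

*Proof.* See Appendix B.1. ∎

### 3.3 Our Algorithm

For the second sum in (7), we use the same recurrence as Eremeev et al. (2026). We replace their change of basis by a triangular system that never leaves $\mathcal R_h$.

**Lemma 5.** *Let $1\le h<n/2$. Given $n$ and the multiplicities of $1,\dots,h$ in $\mu$, all values $\phi_\rho(\mu)$ with $\rho\in\mathcal R_h$ can be computed in $e^{O(\sqrt h)}$ operations.*

*Proof.* See Appendix B.2. ∎

For the first sum, iterating (1) visits only partitions with $\|\mu\|\le r$. There are $e^{O(\sqrt r)}$ of them, which is polynomial in $n$ when $r=O(\log^2n)$. To reach linear time, we use the fact that short walks mostly create parts of size two. Define
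$$\xi(\mu)=\sum_i\max(\mu_i-2,0),\qquad\mathcal S=\{\mu\vdash n:\|\mu\|\le r,\ \xi(\mu)\le s\}.$$
Let $V_0$ be the indicator of $1^n$. Obtain $V_{j+1}$ from $V_j$ by applying (1) and setting all values outside $\mathcal S$ to zero. If $s\ge r$, then $V_j=A^j$ for $j\le r$.

**Proposition 6.** *For large $n$, $1\le r\le n^{1/4}$ and all $\mu\vdash n$,*
$$0\le\sum_{j=0}^rf_j\big(A^j(\mu)-V_j(\mu)\big)\le n^{8\sqrt r-s/8}\,u(1^n).$$

*Proof.* See Appendix B.3. ∎

**Algorithm 1.** *Input:* $x,y\in\mathcal X_n$, parameters $\nu,\kappa$, and $\varepsilon\in(0,1)$.

1. Compute $\mu=d(x,y)$. Set $h=\lceil\log(1/\varepsilon)\rceil+30$ and $r=2h+2\lceil4\log^2n\rceil$.
2. If $n\le n_0$ or $h>n/40$, return the exact value from Proposition 4.
3. Set $s=\lceil64\sqrt r\rceil+8h$ if $r\le n^{1/4}$, and $s=r$ otherwise. Compute $V_0,\dots,V_r$.
4. Let $\hat u$ be the right-hand side of (7) with $V_j$ in place of $A^j$. Evaluate it at $\mu$ and at $1^n$ using Lemma 5, and return $\hat u(\mu)/\hat u(1^n)$.

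**Theorem 7.** *There is an absolute constant $C$ such that the following holds for all $n$, $\nu\in(0,\infty]$, $\kappa>0$ and $\varepsilon\in(0,1)$.*

1. *For all $x,y\in\mathcal X_n$, Algorithm 1 returns $k_{\nu,\kappa}(x,y)$ with error at most $\varepsilon$, using $O\big(n+e^{C\sqrt{\log(1/\varepsilon)}}\big)$ operations in total.*
2. *If step 3 always takes $s=r$, the output is a stationary positive definite kernel with unit diagonal, uniformly within $\varepsilon$ of $k_{\nu,\kappa}$. After $O\big(n^Ce^{C\sqrt{\log(1/\varepsilon)}}\big)$ operations of precomputation, each query has the cost in part 1.*

*For rational parameters, the algorithm can be run on a Turing machine with an overhead polynomial in $n$, $\log(1/\varepsilon)$ and the length of the parameters.*

*Proof.* See Appendix B.4. ∎

## 4 Hardness

Theorem 7 is not polynomial in the number of digits $\log(1/\varepsilon)$. We now show that this is unavoidable.

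Individual characters of the symmetric group are hard to compute (Hepler, 1994; Ikenmeyer et al., 2022). From the latter work we borrow the idea of rescaling a packing problem so that divisibility removes unwanted terms. Kernels pose an additional obstacle. Their values reveal only the $O(n^2)$ sums
$$E_c(\mu)=\sum_{\rho:\,c_\rho=c}\pi_\rho\phi_\rho(\mu),$$
and one such sum can mix $e^{\Theta(\sqrt n)}$ zonal spherical functions. We isolate a single function by adding long cycles to $\mu$ and averaging over them.

A *packing instance* consists of $q\ge2$ bins of capacity $B$ and items of positive integer sizes with total $qB$. It is *solvable* if the items can be distributed so that every bin is exactly full. Let $\sigma$ be the partition of item sizes, each multiplied by $2q$, and set
$$D=2qB,\qquad m=|\sigma|=qD,\qquad M=m(m+2q),\qquad n=q(M+D).$$
Let $\rho^*\vdash n$ be the rectangle with $M+D$ rows of length $q$. For $\eta\vdash q$, let $M\eta\cup\sigma\vdash n$ have the parts $M\eta_i$ and $\sigma_j$.

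**Proposition 8.** *The instance is solvable if and only if $\sum_{\eta\vdash q}a_\eta\,E_{c_{\rho^*}}(M\eta\cup\sigma)\neq0$.*

*Proof.* See Appendix C.1. ∎

Fix $\nu\in\mathbb Q_{>0}\cup\{\infty\}$. Let $\mathrm{Eval}_\nu$ be the following problem: given $x,y\in\mathcal X_n$, a rational $\kappa>0$ and an integer $b$ in unary, output $k_{\nu,\kappa}(x,y)$ to within $2^{-b}$.

**Lemma 9.** *Given $\mu\vdash n$, all $E_c(\mu)$ can be computed exactly in time polynomial in $n$, using two calls to $\mathrm{Eval}_\nu$ with inputs of length $O(n^5)$.*

*Proof.* See Appendix C.2. ∎

**Theorem 10.** *Fix $\nu\in\mathbb Q_{>0}\cup\{\infty\}$.*

1. *If $\mathrm{Eval}_\nu$ is solvable in polynomial time, then $\mathsf{FPT}=\mathsf W[1]$, and 3-SAT with $K$ clauses is solvable in time $2^{O(\sqrt K)}$.*
2. *There is an absolute $\delta>0$ such that, under the Exponential Time Hypothesis (ETH), no algorithm solves $\mathrm{Eval}_\nu$ in time $O(2^{L^\delta})$ on inputs of length $L$.*

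*Proof.* See Appendix C.3. ∎

## 5 Discussion

### 5.1 Computational Complexity

Table 1 compares the methods. Our results are asymptotic. We have not optimized the constants, the value of $n_0$ given by the proofs is very large, and we report no experiments. Proposition 4 and Lemma 5 do not involve $n_0$.

| Method | Precomputation | Query | Error |
|---|---|---|---|
| Eremeev et al., all terms | $O(n^3p(n)^2)$ | $O(n^3p(n)^2)$ | $0$ |
| Eremeev et al., truncated | $O(n^3p(n)^2)$ | $O(\lvert\mathcal R\rvert n^3p(n))$ | depends on $\nu,\kappa$ |
| Proposition 4 | $O(n^3p(n))$ | $O(n)$ | $0$ |
| Theorem 7, part 1 | none | $O(n+Q)$ | $\le\varepsilon$ |
| Theorem 7, part 2 | $O(n^CQ)$ | $O(n+Q)$ | $\le\varepsilon$ |

*Table 1: Operation counts, with $Q=e^{C\sqrt{\log(1/\varepsilon)}}$.*

### 5.2 Truncation and Hyperparameters

The time $t_*$ is a threshold for the kernel itself.

**Proposition 11.** *Let $x,y\in\mathcal X_n$ differ by one flip, and let $n\to\infty$. Then $k_{\infty,\kappa}(x,y)\to0$ uniformly over $\kappa^2\le t_*$. If $(\kappa^2-t_*)\,n^2/\log^2n\to+\infty$, then $k_{\infty,\kappa}(x,y)\to1$.*

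*Proof.* See Appendix A.3. ∎

This shows why (7) needs its Taylor part. Suppose we keep only the $e^{o(\sqrt n)}$ partitions with the largest first parts. Since $|\mathcal R_h|\ge p(h)$ for $h\le n/2$, they all have $\rho_1=n-o(n)$, and hence $\phi_\rho(2,1^{n-2})=c_\rho/N\to1$. For $\kappa^2\le t_*$, the normalized truncated heat kernel therefore has error tending to one at neighboring matchings. The lengthscale heuristic of Eremeev et al. (2026) gives $\kappa^2-t_*\sim1/n$ for the heat kernel. This lies above the threshold, consistently with the accuracy they observe.

Our upper and lower bounds are both stretched exponentials, but their exponents differ.

**Open Problem.** Can $k_{\nu,\kappa}$ be evaluated exactly in $e^{o(\sqrt n)}$ operations?

## A Approximation Quality

### A.1 Spectral Estimates

**Proof of Lemma 1.** Formula (2) with $\rho=(n)$ gives $\sum_yv^{\|d(x,y)\|}=\prod_{i=0}^{n-1}(1+2iv)$. Computing the diagonal entry of $B_zB_{\bar z}$ in two ways, we get
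$$\sum_\rho\pi_\rho\prod_{\square\in\rho}|1+z\,c(\square)|^2=\prod_{i=0}^{n-1}(1+2i|z|^2)\le e^{N|z|^2}.$$
Take $z=a(1+\sqrt{-3})/2$, so that $|z|^2=a^2$ and $|1+zc|^2=1+ac+a^2c^2$. All terms on the left are nonnegative. Since $e^v\le1+v+v^2$ for $v\le1$, the product is at least $e^{ac_\rho}$ when $\rho\in\mathcal B_a$. ∎

**Proof of Lemma 2.** Write $w_m=\sum_{\rho_1=m}\pi_\rho e^{t_*c_\rho}$ and $j=n-m$. Deleting the first row of $\rho$ leaves $\bar\rho\vdash j$, with $c_\rho=m(m-1)-j+c_{\bar\rho}$. A standard tableau is determined by the set of entries in its first row and the relative order of the others, so $d_{2\rho}\le\binom{2n}{2m}d_{2\bar\rho}$. Therefore
$$w_m\le\binom{2n}{2m}\frac{|\mathcal X_j|}{|\mathcal X_n|}\,e^{t_*(m(m-1)-j)}\,\Theta_j(t_*).\tag{8}$$

*Very long rows: $j\le n/3$.* We have
$$|\mathcal X_n|=e^{t_*N},\qquad \Theta_j(t_*)\le e^{t_*j^2},\qquad \binom{2n}{2j}|\mathcal X_j|\le\frac{(2n^2)^j}{j!}.$$
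Also $m(m-1)-j+j^2-N=-2j(n-j)$. With the lower bound on $t_*$ in (6), this gives, for $j\ge1$,
$$w_{n-j}\le\frac{(2n^2)^j}{j!}\,e^{-2t_*j(n-j)}\le\Big(\frac{e^3n^{2j/n}}{2j}\Big)^j.$$
The base is a convex function of $j$. As $n\to\infty$, it tends to $e^3/60<1/e$ at $j=30$ and to zero at $j=n/3$. So for large $n$ we have $w_{n-j}\le e^{-j}$ when $30\le j\le n/3$. For $0\le j<30$ we have $w_{n-j}=O(1)$.

*Intermediate rows: $W<m<2n/3$.* For every $m\ge1$,
$$\binom{2n}{2m}\frac{|\mathcal X_j|}{|\mathcal X_n|}=\frac{2^m\,n!}{(2m)!\,j!}\le\Big(\frac{e^2n}{2m^2}\Big)^m.\tag{9}$$
By (6), $e^{t_*m(m-1)}\le n^{2m/3}$. The flip graph of $\mathcal X_j$ is a subgraph of that of $\mathcal X_n$, so counting closed walks gives $\Theta_j(t_*)\le\Theta_n(t_*)$. For large $n$, (8) now yields
$$w_m\le\Big(\frac{e^2n^{5/3}}{2W^2}\Big)^m\Theta_n(t_*)\le n^{-m/4}\,\Theta_n(t_*),\qquad\text{where}\quad\sum_{m>W}n^{-m/4}\le2e^{-n/32}.$$

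*Short rows: $m\le W$.* These diagrams lie in $\mathcal B_{t_*}$, so Lemma 1 applies. Adding the three ranges,
$$\Theta_n(t_*)\le e^{Nt_*^2}+2e^{-n/32}\,\Theta_n(t_*)+O(1).$$
As $Nt_*^2\le\frac n{n-1}\log^2n$, we obtain $\Theta_n(t_*)\le e^{2\log^2n}$ for large $n$. The intermediate rows thus contribute at most $2e^{-n/32+2\log^2n}$. In particular, $\sum_{m>W}w_m=O(1)$.

*Long columns: $\ell(\rho)=m>W$.* The first two columns of $2\rho$ form a rectangle with at most $4^m$ standard tableaux. Deleting them and using (9) gives $\sum_{\ell(\rho)=m}\pi_\rho\le(2e^2n/m^2)^m$. Moreover, $-c_\rho\le\sum_i\binom{\rho'_i}2\le n(m-1)/2$, so $e^{-t_*c_\rho}\le n^{m/2}$. The contribution of each $m$ is therefore at most $n^{-m/4}$ for large $n$.

Altogether, the last expression in the lemma is at most
$$\sum_{j>h}e^{-j}+2e^{-n/32}\big(e^{2\log^2n}+1\big)\le e^{-h}+e^{-n/40}.\qquad∎$$

### A.2 Error of the Corrected Truncation

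**Proof of Proposition 3.** The first inequality follows from $|\phi_\rho|\le1$. Let $R(v)=\sum_{j>r}v^j/j!$. By (5),
$$|F(c)-T(c)|\le\int R(t|c|)\,\zeta(dt),\qquad u(1^n)=\int\Theta_n(t)\,\zeta(dt).$$
It therefore suffices to prove, for every $t\ge0$, that
$$\sum_{\rho\notin\mathcal R_h}\pi_\rho R(t|c_\rho|)\le\big(2^{-r}e^{5\log^2n}+e^{-h}+e^{-n/40}\big)\Theta_n(t).\tag{10}$$
Call $\rho$ *short* if $c_\rho\ge0$ and $\rho_1\le W$, or if $c_\rho<0$ and $\ell(\rho)\le W$.

By (6),
$$e^{ta}\le e^{t_*a}\,\Theta_n(t)\qquad\text{for }0\le a\le N.\tag{11}$$
Since $R(v)\le e^v$ for $v\ge0$, Lemma 2 bounds the terms of (10) that are not short by $(e^{-h}+e^{-n/40})\Theta_n(t)$.

Now let $\rho$ be short, with $c_\rho\ne0$. Then $|c_\rho|\le nW\le N/2$. For $v>0$,
$$R'(v)=R(v)+\frac{v^r}{r!}\le\Big(1+\frac{r+1}v\Big)R(v).$$
For $t\ge t_*$, the logarithmic derivative of $R(t|c_\rho|)$ in $t$ is thus at most $N/2+(n+1)/t_*$, which is at most $N$ for large $n$. For $t\le t_*$, we use that $R$ is increasing. In both cases (6) gives
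$$R(t|c_\rho|)\le R(t_*|c_\rho|)\,\Theta_n(t)\le2^{-r-1}e^{2t_*|c_\rho|}\,\Theta_n(t).$$
Because $4t_*W\le1$, a short $\rho$ lies in $\mathcal B_{2t_*}$ when $c_\rho\ge0$ and in $\mathcal B_{-2t_*}$ when $c_\rho<0$. By Lemma 1, the short terms sum to at most $2^{-r}e^{4Nt_*^2}\Theta_n(t)\le2^{-r}e^{5\log^2n}\Theta_n(t)$. This proves (10).

Finally, a Taylor polynomial of $\exp$ of even degree is positive on $\mathbb R$. By (5), so is $T$ when $r$ is even. All eigenvalues of $\tilde u$ are then positive. ∎

### A.3 The Threshold

**Proof of Proposition 11.** Put $t=\kappa^2$. The value $k_{\infty,\kappa}(x,y)=\Theta_n'(t)/(N\Theta_n(t))$ is the mean of $c_\rho/N$ under the probabilities $\pi_\rho e^{tc_\rho}/\Theta_n(t)$. It vanishes at $t=0$, and it is nondecreasing because $\Theta_n$ is log-convex.

At $t_*$, Lemma 2 bounds it by $nW/N+O(1)/\Theta_n(t_*)$. This tends to zero, since closed walks of length two give $\Theta_n(t_*)\ge Nt_*^2/2\to\infty$.

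For $t>t_*$ and fixed $\beta\in(0,1)$, the event $c_\rho\le(1-\beta)N$ has probability at most $e^{2\log^2n-\beta(t-t_*)N}$, by (6) and Lemma 2. Under the stated assumption this tends to zero, so the mean tends to one. ∎

## B Computation

### B.1 Exact Evaluation

**Proof of Proposition 4.** The eigenvalues of $A$ are integers in $[-N/2,N]$. Newton interpolation gives
$$F(A)=\sum_{j=0}^{3N/2}F_j\binom{A+N/2}{j},$$
where $F_j$ is the $j$-th forward difference of $F$ at $-N/2$. These differences cost $O(n^4)$ operations. Each binomial is obtained from the previous one by one application of (1).

A partition of $n$ has $O(\sqrt n)$ distinct part sizes, so it has $O(n)$ distinct merges and $O(n)$ distinct splits. Thus (1) is a matrix with $O(np(n))$ nonzero entries, which can be listed within $O(n^3p(n))$ operations. Applying it $O(n^2)$ times proves the claim. ∎

### B.2 Zonal Spherical Functions

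**Proof of Lemma 5.** The set $\mathcal R_h$ has $\sum_{j\le h}p(j)=e^{O(\sqrt h)}$ elements, each with at most $h+1$ parts. It is closed upwards in the dominance order.

Let $P_\rho=\sum_{\lambda\le\rho}v_{\rho\lambda}m_\lambda$ be the multiple of $Z_\rho$ with $v_{\rho\rho}=1$, expanded in monomial symmetric functions. For $\lambda<\rho$ we have $c_\lambda<c_\rho$, and the recurrence of James (1968) reads
$$(c_\rho-c_\lambda)\,v_{\rho\lambda}=\sum_{i<j}\sum_{a=1}^{\lambda_j}(\lambda_i-\lambda_j+2a)\,v_{\rho,\lambda^{ija}}.$$
Here $\lambda^{ija}>\lambda$ is obtained by moving $a$ units from $\lambda_j$ to $\lambda_i$ and sorting. This computes all $v_{\rho\lambda}$ with $\rho,\lambda\in\mathcal R_h$ in $e^{O(\sqrt h)}$ operations.

Let $L_{\mu\lambda}$ be the coefficient of $m_\lambda$ in $p_\mu$. It counts the assignments of the parts of $\mu$ to bins of capacities $\lambda_1,\lambda_2,\dots$ that fill every bin. For $\lambda=(n-j,\bar\lambda)$, choosing the parts that avoid the first bin gives
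$$L_{\mu\lambda}=\sum_{\tau\vdash j}L_{\tau\bar\lambda}\prod_{i\le j}\binom{\operatorname{mult}_i(\mu)}{\operatorname{mult}_i(\tau)}.$$
The table of $L_{\tau\bar\lambda}$ for sizes up to $h$ is filled by placing one part of $\tau$ at a time. So all $L_{\mu\lambda}$ with $\lambda\in\mathcal R_h$ cost $e^{O(\sqrt h)}$ operations.

Write $p_\mu=\sum_\rho b_\rho(\mu)P_\rho$. Then $L_{\mu\lambda}=\sum_{\rho\ge\lambda}b_\rho(\mu)v_{\rho\lambda}$ is a unitriangular system on $\mathcal R_h$. We solve it for $\mu$ and for $1^n$. By (3), $b_\rho(1^n)\ne0$ and $\phi_\rho(\mu)=b_\rho(\mu)/b_\rho(1^n)$. ∎

### B.3 Short Walks

**Proof of Proposition 6.** Fix $x,y$ with $d(x,y)=\mu$, and call $d(x,z)$ the *type* of a matching $z$. Then $A^j(\mu)-V_j(\mu)$ counts the walks of length $j$ from $x$ to $y$ that visit a type outside $\mathcal S$. As $f_j\ge0$, the lower bound follows.

For $j\le r$, these walks stay in the ball of radius $r$ around $x$. Write the adjacency matrix of this ball as $A_0+A_1$, where $A_0$ contains the flips that preserve $\xi$. These are the type-preserving flips and the moves $1+1\leftrightarrow2$. Every other flip changes $\xi$ by at most two. A walk that leaves $\mathcal S$ therefore uses at least $s/2$ edges of $A_1$.

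A type $\tau$ in the ball has at most $r$ parts larger than one, of total size at most $2r$, and $\sum_i\binom{\tau_i}2\le r^2$. So at each vertex:

- $A_0$ has at most $N$ merges, $r$ splits and $r^2$ type-preserving flips;
- $A_1$ has at most $4rn$ merges and $r^2$ splits.

The split matrices are the transposes of the merge matrices. A nonnegative matrix with row sums at most $a$ and column sums at most $b$ has operator norm at most $\sqrt{ab}$. Since $r\le n^{1/4}$,
$$\|A_0\|\le2\sqrt{Nr}+r^2\le3n\sqrt r,\qquad n^{1/4}\|A_1\|\le4n^{3/4}r^{3/2}\le4n\sqrt r.$$
Giving each edge of $A_1$ the weight $n^{1/4}$, we obtain
$$\sum_{j\le r}\frac{t^j}{j!}\big(A^j(\mu)-V_j(\mu)\big)\le n^{-s/8}\,\big\|e^{t(A_0+n^{1/4}A_1)}\big\|\le n^{-s/8}e^{7tn\sqrt r}.$$
For large $n$ we have $7n\sqrt r\le N$ and $7t_*n\le8\log n$. By (11), the last expression is at most $n^{8\sqrt r-s/8}\Theta_n(t)$. Integrating against $\zeta$ finishes the proof. ∎

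### B.4 Analysis of Algorithm 1

**Proof of Theorem 7.** Step 1 costs $O(n)$. If step 2 returns, then $n=O(h)$, so the exact value costs $e^{O(\sqrt h)}$. Assume from now on that $n$ is large and $h\le n/40$. Then $r\le n$.

*Accuracy.* Since $8\log2>5$, we have $2^{-r}e^{5\log^2n}\le e^{-h}$. Proposition 3 gives $|u-\tilde u|\le3e^{-h}u(1^n)$. Either $s=r$ and $\hat u=\tilde u$, or Proposition 6 gives $|\tilde u-\hat u|\le n^{-h}u(1^n)$. Thus $|u-\hat u|\le4e^{-h}u(1^n)$ everywhere. As $|u(\mu)|\le u(1^n)$,
$$\Big|\frac{\hat u(\mu)}{\hat u(1^n)}-\frac{u(\mu)}{u(1^n)}\Big|\le\frac{8e^{-h}}{1-4e^{-h}}\le\frac\varepsilon2.$$

*Cost of step 3.* If $r>n^{1/4}$, then $r\le4h$ for large $n$. So $s=O(h+\log n)$ in both cases of step 3. A member of $\mathcal S$ is determined by its number of twos and by the partition formed by the positive numbers $\mu_i-2$. Hence $|\mathcal S|\le(r+1)e^{O(\sqrt s)}$. Storing only the parts larger than one, step 3 costs
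$$r^{O(1)}e^{O(\sqrt s)}=e^{O(\sqrt{h+\log n})}=O\big(n+e^{O(\sqrt h)}\big).$$

*Cost of step 4.* The $f_j$ cost $O(r)$ operations, and $|\mathcal X_n|$ costs $O(n)$. For $\rho\in\mathcal R_h$, the hook lengths $1,\dots,2\rho_1-2\rho_2$ cancel against $(2n)!$ in the hook length formula for $d_{2\rho}$, leaving $O(h)$ factors. With Lemma 5, step 4 obeys the same bound as step 3. This proves part 1.

*Positive definiteness.* With $s=r$ we have $\hat u=\tilde u$, which is positive definite by Proposition 3. Tabulating the first sum in (7) and the coefficients of the second costs $O(n)+e^{O(\sqrt r)}=n^{O(1)}e^{O(\sqrt h)}$. A query then needs $d(x,y)$, a table lookup and Lemma 5. This proves part 2.

*Bit complexity.* Before normalization, the output is a linear combination of the numbers $F(c)$ and $f_j$, with rational coefficients independent of $F$. These coefficients can be computed exactly with $n^{O(1)}$-bit numbers. Indeed, $2^nn!\,\phi_\rho$ is integer-valued, and the leading monomial coefficient of $Z_\rho$ is a product of some of the hook lengths of $2\rho$, so it divides $(2n)!$. By (3), all denominators in Appendix B.2 divide a fixed power of $(2n)!$. Those in Appendix B.1 divide $(3N/2)!$. Since $u(1^n)\ge1/|\mathcal X_n|$, it suffices to compute $F(c)$ and $f_j$ to $n^{O(1)}+O(h)$ bits. ∎

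## C Hardness

### C.1 Isolating a Rectangle

We need three facts about the Jack polynomials $P^{(1/2)}_\lambda$ (Macdonald, 1995, VI.10).

- **Triangularity.** $P^{(1/2)}_\lambda$ equals $m_\lambda$ plus a combination of $m_\tau$ with $\tau<\lambda$.
- **Duality.** The automorphism $\omega:p_i\mapsto(-1)^{i-1}2p_i$ sends $Z_\rho$ to a nonzero multiple of $P^{(1/2)}_{\rho'}$.
- **Orthogonality.** In $q$ variables, $P^{(1/2)}_\lambda$ vanishes if $\ell(\lambda)>q$. The others are orthogonal for the inner product $\operatorname{CT}[f(z)g(z^{-1})\Delta]$, where $\Delta=\prod_{i\ne j}(1-z_i/z_j)^2$ and $\operatorname{CT}$ is the constant term.

**Proof of Proposition 8.** Let $f=p_\sigma\sum_{\eta\vdash q}a_\eta p_{M\eta}$. By (3), the sum in the proposition is the sum of the coefficients of $Z_\rho$ in $f$ over all $\rho$ with $c_\rho=c_{\rho^*}$.

Substituting $M$-th powers of the variables into the elementary symmetric function $e_q$ gives
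$$m_{(M^q)}=\sum_{\eta\vdash q}(-1)^{q-\ell(\eta)}z_\eta^{-1}p_{M\eta}.$$
Hence $\omega f$ is a nonzero multiple of $g=m_{(M^q)}\,p_\sigma$. By duality, $Z_\rho$ occurs in $f$ exactly when $P^{(1/2)}_{\rho'}$ occurs in $g$. Put
$$\lambda^*=(\rho^*)'=((M+D)^q),\qquad\gamma(\lambda)=-c_{\lambda'}=\sum_{(i,j)\in\lambda}\big((j-1)-2(i-1)\big).$$
The function $\gamma$ is strictly increasing in the dominance order.

*Step 1: no $\lambda\ne\lambda^*$ occurring in $g$ has $\gamma(\lambda)=\gamma(\lambda^*)$.* In any monomial of $g$, the $i$ largest exponents sum to at most $iM+m$. By triangularity, every $\lambda$ that occurs satisfies $\lambda\le\lambda^+=(M+m,M^{q-1})$.

If $\ell(\lambda)\le q$ and $\lambda\ne\lambda^*$, then $\lambda>\lambda^*$, so $\gamma(\lambda)>\gamma(\lambda^*)$.

If $\ell(\lambda)>q$, then $\lambda\le(M+m,M^{q-2},M-1,1)$, so $\gamma(\lambda)\le\gamma(\lambda^+)-M-1$. Now $\lambda^+$ arises from $\lambda^*$ by moving at most $m$ boxes to the first row, and each move increases $\gamma$ by at most $m+2q$. Thus $\gamma(\lambda^+)\le\gamma(\lambda^*)+M$, and so $\gamma(\lambda)<\gamma(\lambda^*)$.

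*Step 2: the coefficient of $P^{(1/2)}_{\lambda^*}$ in $g$ counts the solutions.* In $q$ variables, $g=(z_1\cdots z_q)^Mp_\sigma$ and $P^{(1/2)}_{\lambda^*}=(z_1\cdots z_q)^{M+D}$. By orthogonality, the coefficient equals
$$\operatorname{CT}\big[p_\sigma(z)\,(z_1\cdots z_q)^{-D}\,\Delta\big]\big/\operatorname{CT}[\Delta].$$
Every exponent in $p_\sigma(z)(z_1\cdots z_q)^{-D}$ is a multiple of $2q$. Every exponent in $\Delta$ has absolute value at most $2q-2$. So only the constant term of $\Delta$ contributes, and the ratio is the coefficient of $(z_1\cdots z_q)^D$ in $p_\sigma$. This is the number of solutions of the instance.

By the two steps, the sum in the proposition is a nonzero multiple of the number of solutions. ∎

### C.2 From Kernel Values to Projectors

**Proof of Lemma 9.** In this proof, constants may depend on $\nu$, and bounded $n$ is handled directly. Take $\kappa=2^{-n^3}$ and $t=\kappa^2$. The Taylor coefficients $g_j$ of $G$ are rational, with $1/j!\le|g_j|\le\max(1,1/\nu)^j$. By (4),
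$$u(\mu)=\sum_{j\ge0}g_jt^jI_j(\mu),\qquad I_j=(N-A)^j.$$
The entries of $I_j$ are integers of absolute value at most $(2N)^j$. For $j\le2N$ and $n$ large enough,
$$\sum_{i>j}|g_it^iI_i(\mu)|\le t^{j+1}\,2^{O(n^2\log n)}\le\tfrac14|g_j|t^j.\tag{12}$$
Given $u(\mu)$ to within $t^{2N+1}$, we can therefore find $I_0(\mu),\dots,I_{2N}(\mu)$ in turn: subtract the known terms, divide by $g_jt^j$, and round. The equations $I_j(\mu)=\sum_c(N-c)^jE_c(\mu)$ then form a Vandermonde system, which determines the $3N/2+1$ unknowns $E_c(\mu)$.

It remains to undo the normalization, which we do by
$$u(\mu)=u((n))\,\frac{k_{\nu,\kappa}(\mu)}{k_{\nu,\kappa}((n))}.\tag{13}$$
The coefficient of $z^{n-1}$ in (2) gives $a_{(n)}\phi_\rho((n))=\prod_{\square\ne(1,1)}c(\square)$. This vanishes if $\rho$ contains the box $(3,2)$, which leaves $O(n^2)$ partitions. So (4) gives $u((n))$ to polynomially many bits in polynomial time.

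Since $\|(n)\|=n-1$, we have $I_j((n))=0$ for $j<n-1$ and $I_{n-1}((n))\neq0$. By (12) and $0<u(1^n)\le1$, it follows that $|k_{\nu,\kappa}((n))|\ge|u((n))|\ge t^n$. All three quantities on the right of (13) have absolute value at most one. It thus suffices to know them to within $t^{2N+2n+2}$, that is, to $O(n^5)$ bits. ∎

### C.3 From Satisfiability to Packing

We need a reduction with linearly many bins and polynomially bounded sizes. It is of a standard kind, and we include it for completeness.

**Lemma 12.** *A 3-SAT formula with $K$ clauses can be turned in polynomial time into a packing instance with $q=O(K)$ and $B=K^{O(1)}$ that is solvable exactly when the formula is satisfiable.*

*Proof.* Let there be $v\le3K$ variables, and number the literals $1,\dots,2v$. Put $R=4Kv^2$. For each literal $l$, create $K$ *tokens* of size $\beta_l=1+lR+l^2R^2$.

Suppose a set of tokens has total size $a\beta_l$ with $a\le K$. There are no carries from the last two digits in base $R$. So the set has $a$ members, whose labels sum to $al$ and whose squared labels sum to $al^2$. All these labels must therefore equal $l$.

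Let $S$ be three times the total size of the tokens, and let $J=K+v$. Create one bin for each clause and each variable, with capacities $C_j=(J+j)S$ for $j=1,\dots,J$. For a clause bin, add a *selector* item of size $C_j-\beta_l$ for each literal $l$ of the clause. For a variable bin, add a selector of size $C_j-K\beta_l$ for each of its two literals. One further bin has capacity equal to the total item size minus $\sum_jC_j$, which is positive.

If bin $j\le J$ is exactly full, it contains exactly one selector, since two are too large and tokens alone are too small. The tokens total $S/3$, so this selector is one of its own. Hence each variable bin takes all tokens of one of its literals, which we declare false. Each clause bin takes a token of one of its literals, which must then be true. Conversely, a satisfying assignment fills these bins in the same way, and the remaining items fill the last bin.

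To equalize the capacities, let $B$ be three times the largest one. For each bin, of capacity $C'$ say, add an item of size $B-C'$. These items exceed $B/2$, so they go to different bins. ∎

**Proof of Theorem 10.** By Proposition 8 and Lemma 9, a packing instance can be decided with $2p(q)$ calls to $\mathrm{Eval}_\nu$ on inputs of length $(qB)^{O(1)}$, and $p(q)(qB)^{O(1)}$ further time.

Bin packing with sizes in unary is $\mathsf W[1]$-hard when parameterized by the number of bins (Jansen et al., 2013). Adding items of size one makes the total size exactly $qB$. A polynomial algorithm for $\mathrm{Eval}_\nu$ would thus give $\mathsf{FPT}=\mathsf W[1]$.

For the instances of Lemma 12, there are $2^{O(\sqrt K)}$ calls, each of length $O(K^{C_0})$ for an absolute constant $C_0$. Put $\delta=1/(2C_0)$. An algorithm for $\mathrm{Eval}_\nu$ with running time $O(2^{L^\delta})$, and in particular a polynomial one, would solve 3-SAT in time $2^{O(\sqrt K)}$. Under ETH, 3-SAT has no $2^{o(K)}$ algorithm (Impagliazzo et al., 2001). ∎
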